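# Optimal Order of Measurements for Stable Support Recovery with Polynomially Many Atoms, Attained by OMP/OLS under Geometric Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many measurements are needed to recover the support of every $k$-sparse real vector in a dictionary of $n$ unit-norm atoms, when the noise norm is at most a fixed fraction of the smallest nonzero coefficient. Let $k\to\infty$, $n/k\to\infty$ and $m_0=k\ln(n/k)/\ln\ln(n/k)$. We prove that every dictionary and every decoder need $(1-o(1))m_0$ measurements, however fast the coefficients decay. When $n$ is polynomial in $k$, there exist dictionaries with $(2+o(1))m_0$ rows on which orthogonal matching pursuit (OMP) and orthogonal least squares (OLS) succeed in $k$ steps, for any fixed geometric decay and any fixed noise fraction below $1/\sqrt2$. These algorithms are therefore optimal among all decoders within a factor $2+o(1)$, whereas Basis Pursuit and Gaussian dictionaries need order $k\ln(n/k)$ measurements. For polynomial $n$ and unrestricted decoders, $m_0$ is also the optimal order for stable estimation of all $k$-sparse vectors in $\ell_p$ norm, for every fixed $p>2$.

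## I. Introduction

Orthogonal matching pursuit (OMP) [1] and orthogonal least squares (OLS) [2] estimate the support of a sparse vector one index at a time. After each selection, they refit the data by least squares on the atoms chosen so far. OMP then takes the atom best correlated with the residual, and OLS takes the atom that gives the best next fit. Following [3], we write Oxx when a statement covers both.

A guarantee is uniform when one dictionary serves a whole class of vectors. For the class of all $k$-sparse vectors, Oxx succeeds in $k$ steps if the mutual coherence satisfies $\mu<1/(2k-1)$ [4], [5]. Herzet, Drémeau and Soussen [3] relaxed this condition to $\mu<1/k$ for sufficiently decaying coefficients, extended it to bounded noise, and showed that no larger bound on $\mu$ is enough. They closed by contrasting the $m\sim k^2$ measurements required by such conditions with the regime $m\sim k$. This leaves a basic question: how many measurements does the stable recovery of decaying vectors really need, and can Oxx reach that number?

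The known bounds leave a gap. Decay has been combined with restricted isometry constants in [6], [7]. Like the standard theory of stable recovery [8], this approach uses order $k\ln(n/k)$ measurements at least. The decay-dependent results of [9], [10] concern random signals or one fixed signal, so they are not uniform.

The familiar lower bounds of order $k\ln(n/k)$ apply to Basis Pursuit, to the approximation of non-sparse vectors [11], [12], or to estimation in $\ell_2$ norm. They do not cover support recovery under bounded noise. For that problem, the closest work we know is on Euclidean superimposed codes [13], [14], [15], where the coefficients are binary or bounded integers. The rates found there correspond to $m\asymp k\ln n/\ln k$. When $n$ is polynomial in $k$, their packing arguments give only $m\gtrsim k$.

In this paper we close the gap for real coefficients and polynomial $n$. The optimal order is
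$$\frac{k\ln(n/k)}{\ln\ln(n/k)},$$
and Oxx attains it in $k$ steps under any fixed geometric decay. Decay thus lets a greedy algorithm match the best possible decoder, with asymptotically fewer measurements than Basis Pursuit needs on any dictionary.

Our dictionaries stack a matrix of DeVore [16] on a Gaussian matrix of small weight. Incoherent matrices were stacked with restricted isometries in [17], for a different recovery guarantee. Here the Gaussian block has too few rows to be a restricted isometry.

The main new argument is the converse. We show that a dictionary which tolerates all noise vectors of small norm also tolerates Gaussian noise of much larger norm, for random signals. Channel capacity then bounds $m$. This last step is standard, see, e.g., [18], [19], where bounds of the form $k\ln(n/k)/\ln(1+\mathrm{SNR})$ are derived for Gaussian noise. The passage from one noise model to the other uses McShane's extension formula [20] with an added sparsity penalty. Lipschitz extensions of sparse decoders also appear in [21].

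Section II states the results and compares them with earlier work. Section III contains the proofs.

## II. Context and Main Results

A *dictionary* is a matrix $\mathbf A\in\mathbb R^{m\times n}$ whose columns $\mathbf a_i$ have unit $\ell_2$ norm. Its coherence is $\max_{i\ne j}|\langle\mathbf a_i,\mathbf a_j\rangle|$. We observe
$$\mathbf y=\mathbf A\mathbf x+\mathbf w,\qquad \|\mathbf w\|_2\le\epsilon. \tag{1}$$
We write $\mathbf e_i$ for the standard basis vectors and $\|\mathbf z\|_0$ for the number of nonzero entries of $\mathbf z$. A vector is $k$-sparse if $\|\mathbf z\|_0\le k$.

For $\alpha\ge1$, let $\mathcal X_k(\alpha)$ be the set of vectors with exactly $k$ nonzero entries whose sorted magnitudes $x_{(1)}\ge\dots\ge x_{(k)}$ satisfy
$$x_{(i)}\ge\alpha\,x_{(i+1)}\quad(1\le i<k),\qquad x_{(k)}\ge1. \tag{2}$$
Corollary 1 of [3] concerns ratios larger than 2. The condition $x_{(k)}\ge1$ fixes the scale, so $\epsilon$ measures the noise relative to the smallest coefficient.

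A decoder *recovers a class at noise level $\epsilon$* if it returns the support of $\mathbf x$ from (1), for every $\mathbf x$ in the class and every admissible $\mathbf w$. It may know $\mathbf A$, $\epsilon$ and the class, and its running time is unrestricted. For Oxx, we require that the first $k$ selected indices form the support, however ties are broken.

Asymptotic statements refer to sequences of problems with
$$k\to\infty,\qquad n/k\to\infty. \tag{3}$$
The direct parts also assume that
$$n\le k^D\quad\text{for a fixed integer } D. \tag{4}$$
Throughout, we set
$$L=\ln(n/k),\qquad m_0=\frac{kL}{\ln L}.$$

### A. $k$-step Recovery of Decaying Vectors

**Theorem 1.** *Fix $\alpha>1$ and $0<\epsilon<1/\sqrt2$. Under (3) and (4), there exist dictionaries with*
$$m\le(2+o(1))\,m_0$$
*on which Oxx recovers $\mathcal X_k(\alpha)$ at noise level $\epsilon$ in $k$ steps.*

*Conversely, assume only (3). If some decoder recovers $\mathcal X_k(\alpha)$ at noise level $\epsilon$ on some dictionary with $m$ rows, then*
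$$m\ge(1-o(1))\,m_0 .$$

The range of $\epsilon$ cannot be extended upwards. Indeed, one of the vectors $\mathbf a_i\pm\mathbf a_j$ has norm at most $\sqrt2$. For $\epsilon\ge1/\sqrt2$, no decoder can therefore always locate the smallest coefficient, even in an orthonormal basis.

The next theorem lets the noise level vanish.

**Theorem 2.** *Assume (3), and let $\alpha\ge1$ and $0<\epsilon\le1/10$ depend on $k$. Put*
$$m_\epsilon=\frac{kL}{\ln(L/\epsilon^2)}.$$
*If (4) holds, $\ln(1/\epsilon)=o(L)$ and $\alpha\ge1+1/\epsilon$, then there exist dictionaries with $m\le(2+o(1))m_\epsilon$ on which OLS recovers $\mathcal X_k(\alpha)$ at noise level $\epsilon$ in $k$ steps.*

*Conversely, without these three assumptions, recovery of $\mathcal X_k(\alpha)$ at noise level $\epsilon$ by any decoder on any dictionary requires $m\ge(1-o(1))m_\epsilon$.*

In particular, $m=O(k)$ is possible only if $\epsilon\le(k/n)^c$ for some constant $c>0$, whatever the decay. Some noise is essential for such a converse. When $\epsilon=0$, Lemma 1 below shows that OLS succeeds with $k+1$ rows in general position, provided $\alpha$ is large enough.

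Two standard tools do not reach the order $m_0$. Part (a) of the next statement combines [11] with the observation in [3] that decay does not help Basis Pursuit.

**Proposition 1.** *Assume (3) and fix $\alpha\ge1$.*

*(a) If every $\mathbf x\in\mathcal X_k(\alpha)$ is the unique minimizer of $\|\mathbf z\|_1$ subject to $\mathbf A\mathbf z=\mathbf A\mathbf x$, then $m\ge(1-o(1))\,kL/\ln81$.*

*(b) Let the atoms be independent and uniform on the unit sphere, with $m=o(kL)$. For any fixed $\epsilon>0$, with probability tending to one, no decoder recovers $\mathcal X_k(\alpha)$ at noise level $\epsilon$.*

### B. Arbitrary Sparse Vectors

The order $m_0$ also governs recovery without decay. Call a dictionary *$(p,\kappa)$-stable* if there is an estimator $\hat{\mathbf x}$ such that
$$\|\hat{\mathbf x}(\mathbf A\mathbf x+\mathbf w)-\mathbf x\|_p\le\kappa\|\mathbf w\|_2 \tag{5}$$
for all $k$-sparse $\mathbf x$ and all $\mathbf w$.

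**Theorem 3.** *Fix $2<p\le\infty$ and $\kappa>2$. Under (3) and (4), there exist $(p,\kappa)$-stable dictionaries with*
$$m\le\Big(\frac{4}{1-2/p}+o(1)\Big)m_0 .$$
*Conversely, under (3), every $(p,\kappa)$-stable dictionary has $m\ge(2-o(1))\,m_0$.*

For $p=2$, the classical order $kL$ is necessary; we recall the proof in Section III-C. The optimal order therefore changes as soon as $p$ exceeds 2. The estimator in Theorem 3 is an exhaustive least-squares search, and we do not claim that it is efficient.

The corresponding result for supports is as follows.

**Corollary 1.** *Fix $0<\epsilon<1/2$, and consider the $k$-sparse vectors whose nonzero entries have magnitude at least 1. Under (3) and (4), some dictionary with $m\le(4+o(1))m_0$ and some decoder recover this class at noise level $\epsilon$. Under (3), recovery requires $m\ge(1-o(1))m_0$, even if all nonzero entries lie in $[1,2]$.*

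The lower bound is thus not caused by a large dynamic range. A continuum of amplitudes is enough to produce it, in contrast with the finite alphabets of [13]–[15].

### C. Geometry of the Projected Atoms

For an index set $\mathcal Q$, let $\mathbf P_{\mathcal Q}^\perp$ be the projector onto the orthogonal complement of the span of $\{\mathbf a_l:l\in\mathcal Q\}$. Define
$$\sigma_K(\mathbf A)=\min_{|\mathcal Q|\le K}\ \min_{i\notin\mathcal Q}\|\mathbf P_{\mathcal Q}^\perp\mathbf a_i\|_2,$$
$$\Delta_K(\mathbf A)=\min_{|\mathcal Q|\le K}\ \min_{i,j\notin\mathcal Q,\ i\ne j}\|\mathbf P_{\mathcal Q}^\perp(\mathbf a_i-\mathbf a_j)\|_2 .$$
These are the smallest length and the smallest mutual distance of the projected atoms. Note that $\Delta_{K-1}\ge\sigma_K$.

Coherence controls the projected atoms as long as $|\mathcal Q|<1/\mu$ [3, Lemma 1]. Our results rest on two nonasymptotic bounds that apply beyond this range. The first holds for every dictionary.

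**Theorem 4.** *Let $3\le k<n$ and $\Delta=\Delta_{k-1}(\mathbf A)>0$. For every integer $s$ with $1\le s<k/2$, and with $N=\lfloor n/s\rfloor$,*
$$m\ln\Big(1+\frac{72\,k^2\ln N}{(k-2s)^2\Delta^2}\Big)\ \ge\ 2s\big[(1-e^{-k/2})\ln N-2\big]. \tag{6}$$

The second shows how to complete any incoherent dictionary.

**Theorem 5.** *Let $1\le k<n$, and let $M\ge\max\{2k+2,\,2\ln(2n)\}$ be an integer. There is a dictionary $\mathbf C\in\mathbb R^{M\times n}$ with the following property. Let $\mathbf B$ be any dictionary with $n$ atoms and coherence at most $\mu$, where $\mu>0$, and put*
$$\beta=4e\,\mu\sqrt k\,\Big(\frac{en}{k+1}\Big)^{\frac{k+1}{M-k-1}}. \tag{7}$$
*Then the dictionary*
$$\mathbf A=\frac1{\sqrt{1+\beta}}\begin{bmatrix}\mathbf B\\ \sqrt\beta\,\mathbf C\end{bmatrix} \tag{8}$$
*satisfies $\sigma_k(\mathbf A)\ge1/(1+\beta)$.*

Formula (7) explains the double logarithm. If both blocks have about $\rho k$ rows and $\mu$ is of order $(\rho k)^{-1/2}$, then $\beta$ is roughly $\rho^{-1/2}e^{L/\rho}$. This becomes small near $\rho=2L/\ln L$.

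## III. Technical Details

Section III-A recalls the selection rules, Section III-B gives the lemmas, and Section III-C proves the results of Section II.

### A. OMP and OLS

Let $\mathbf r^{\mathcal Q}=\mathbf P_{\mathcal Q}^\perp\mathbf y$. Both algorithms start from $\mathcal Q=\emptyset$ and add one index $j\notin\mathcal Q$ per iteration. OMP maximizes $|\langle\mathbf a_j,\mathbf r^{\mathcal Q}\rangle|$, and OLS minimizes $\|\mathbf r^{\mathcal Q\cup\{j\}}\|_2$.

We use the joint description of [3], [22]. Put $\tilde{\mathbf a}_j=\mathbf P_{\mathcal Q}^\perp\mathbf a_j$ and $\tilde{\mathbf b}_j=\tilde{\mathbf a}_j/\|\tilde{\mathbf a}_j\|_2$; the denominator will always be nonzero below. Both rules maximize $|\langle\tilde{\mathbf c}_j,\mathbf r^{\mathcal Q}\rangle|$, where $\tilde{\mathbf c}_j=\tilde{\mathbf a}_j$ for OMP and $\tilde{\mathbf c}_j=\tilde{\mathbf b}_j$ for OLS.

### B. Some Useful Lemmas

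The first lemma adapts [3, Lemma 4], with $\sigma_k$ in place of the coherence.

**Lemma 1.** *Let $k<n$, $\alpha>1$, $\sigma=\sigma_k(\mathbf A)>0$ and $\eta=\sqrt{1-\sigma^2}$.*

*(a) Oxx recovers $\mathcal X_k(\alpha)$ at noise level $\epsilon$ if*
$$\frac{2\alpha\eta}{\alpha-1}+\epsilon\sqrt{2+2\eta}<1 .$$

*(b) OLS does so if $\sigma>2/(\alpha-1)+2\epsilon$.*

*Proof:* Let $\mathcal Q^\star$ be the support of $\mathbf x$, and suppose that $\mathcal Q\subsetneq\mathcal Q^\star$ has been selected. Let $i$ maximize $|x_i|$ over $\mathcal R=\mathcal Q^\star\setminus\mathcal Q$. By (2),
$$|x_i|\ge1,\qquad\|\mathbf x_{\mathcal R}\|_1\le\frac{\alpha}{\alpha-1}|x_i| .$$
It suffices to show that the next index belongs to $\mathcal R$.

(a) For distinct $j,l\notin\mathcal Q$, Pythagoras' theorem gives
$$\langle\tilde{\mathbf b}_j,\tilde{\mathbf b}_l\rangle^2=1-\frac{\|\mathbf P^\perp_{\mathcal Q\cup\{j\}}\mathbf a_l\|_2^2}{\|\tilde{\mathbf a}_l\|_2^2}\le\eta^2 .$$
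Hence $|\langle\tilde{\mathbf c}_j,\tilde{\mathbf a}_l\rangle|\le\eta$ and $|\langle\tilde{\mathbf c}_j,\tilde{\mathbf c}_l\rangle|\le\eta$. Also $\langle\tilde{\mathbf c}_i,\tilde{\mathbf a}_i\rangle\ge\sigma^2\ge1-\eta$. Since $\mathbf r^{\mathcal Q}=\sum_{l\in\mathcal R}x_l\tilde{\mathbf a}_l+\mathbf P^\perp_{\mathcal Q}\mathbf w$, for every $j\notin\mathcal Q^\star$ we have
$$|\langle\tilde{\mathbf c}_i,\mathbf r^{\mathcal Q}\rangle|\ge|x_i|-\eta\|\mathbf x_{\mathcal R}\|_1-|\langle\tilde{\mathbf c}_i,\mathbf w\rangle|,$$
$$|\langle\tilde{\mathbf c}_j,\mathbf r^{\mathcal Q}\rangle|\le\eta\|\mathbf x_{\mathcal R}\|_1+|\langle\tilde{\mathbf c}_j,\mathbf w\rangle| .$$
The two noise terms add up to at most $\epsilon\max_\pm\|\tilde{\mathbf c}_i\pm\tilde{\mathbf c}_j\|_2\le\epsilon\sqrt{2+2\eta}$. By the hypothesis, $i$ has a strictly larger score than $j$.

(b) Put $\mathbf v=\sum_{l\in\mathcal R\setminus\{i\}}x_l\mathbf a_l+\mathbf w$. Then
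$$\|\mathbf v\|_2\le|x_i|\Big(\frac1{\alpha-1}+\epsilon\Big)<\frac{\sigma|x_i|}2 .$$
For every $j\notin\mathcal Q\cup\{i\}$, it follows that
$$\|\mathbf r^{\mathcal Q\cup\{i\}}\|_2\le\|\mathbf v\|_2<\sigma|x_i|-\|\mathbf v\|_2\le\|\mathbf r^{\mathcal Q\cup\{j\}}\|_2 .\qquad\square$$

The next two lemmas supply the blocks of (8).

**Lemma 2** ([16]). *Let $q$ be prime, $d\ge1$ an integer and $n\le q^d$. There is a dictionary with $q^2$ rows, $n$ atoms and coherence at most $d/q$.*

*Proof:* Choose $n$ distinct polynomials of degree less than $d$ over $\mathbb F_q$. Take as atoms the indicators of their graphs in $\mathbb F_q^2$, divided by $\sqrt q$. Two such graphs share fewer than $d$ points. $\square$

**Lemma 3.** *Let $2\le K\le n$ and $M\ge\max\{2K,\,2\ln(2n)\}$. There is a dictionary $\mathbf C\in\mathbb R^{M\times n}$ such that $\|\mathbf C\mathbf z\|_2\ge\lambda\|\mathbf z\|_2$ for all $K$-sparse $\mathbf z$, where*
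$$\lambda=\frac1{4e}\Big(\frac K{en}\Big)^{\frac K{M-K}} .$$

*Proof:* Put $d=M-K+1$. By [23, Prop. A.3], the smallest singular value of an $M\times K$ standard Gaussian matrix satisfies
$$\Pr(s_{\min}\le t)\le\frac1{\sqrt{2\pi d}}\Big(\frac{e\,t\sqrt M}{d}\Big)^d\qquad(t>0).$$
Let $\mathbf G$ be an $M\times n$ standard Gaussian matrix, and take
$$t=\frac d{e\sqrt M}\binom nK^{-1/d}.$$
With probability greater than $1/2$, all $K$-column submatrices of $\mathbf G$ have $s_{\min}>t$. The probability that some column has norm greater than $2\sqrt M$ is at most $ne^{-M/2}\le1/2$. Choose $\mathbf G$ for which all these singular values exceed $t$ and all column norms are at most $2\sqrt M$.

Normalizing its columns gives $\mathbf C$ with $\|\mathbf C\mathbf z\|_2\ge t\|\mathbf z\|_2/(2\sqrt M)$ for $K$-sparse $\mathbf z$. Finally, $t/(2\sqrt M)\ge\lambda$, because $d\ge M/2$ and $\binom nK\le(en/K)^K$. $\square$

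The last lemma is the usual combination of Fano's inequality and Gaussian channel capacity. Its signal model is that of sparse superposition codes [24].

**Lemma 4.** *Let $\mathcal B_1,\dots,\mathcal B_s$ be disjoint sets of $N\ge2$ indices each. Let $J_b$ be uniform on $\mathcal B_b$ and $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_m)$, all independent. For $\tau>0$, put*
$$\mathbf y=\tau\sum_{b=1}^s\mathbf a_{J_b}+\mathbf g. \tag{9}$$
*If estimators $\hat J_b(\mathbf y)$ satisfy $\frac1s\sum_b\Pr(\hat J_b\ne J_b)\le P_e$, then*
$$\frac m2\ln\Big(1+\frac{s\tau^2}m\Big)\ge s\big[(1-P_e)\ln N-\ln2\big].$$

*Proof:* By independence, the covariance matrix of $\mathbf y$ has trace at most $s\tau^2+m$. The Gaussian maximum-entropy bound shows that the mutual information $I(J_1,\dots,J_s;\mathbf y)$ is at most the left-hand side. This information is also at least $\sum_b[\ln N-H(J_b\mid\mathbf y)]$. Fano's inequality gives $H(J_b\mid\mathbf y)\le\ln2+\Pr(\hat J_b\ne J_b)\ln N$. $\square$

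### C. Proofs of the Main Results

#### 1) Proofs of the direct parts

For any $\beta>0$, the matrix (8) has unit columns. By the Cauchy–Schwarz inequality, it satisfies
$$\|\mathbf B\mathbf z\|_2+\beta\|\mathbf C\mathbf z\|_2\le(1+\beta)\|\mathbf A\mathbf z\|_2\qquad\text{for all }\mathbf z. \tag{10}$$

*Proof of Theorem 5:* Take $\mathbf C$ from Lemma 3 with $K=k+1$, so that $\beta=\mu\sqrt k/\lambda$. Let $\mathbf z$ have $z_i=1$ and at most $k$ other nonzero entries. The inner product of $\mathbf B\mathbf z$ with the $i$th atom of $\mathbf B$ is at least $1-\mu\sum_{l\ne i}|z_l|$. Thus
$$1\le\|\mathbf B\mathbf z\|_2+\mu\sqrt k\,\|\mathbf z\|_2\le\|\mathbf B\mathbf z\|_2+\beta\|\mathbf C\mathbf z\|_2\le(1+\beta)\|\mathbf A\mathbf z\|_2 .$$
The minimum of $\|\mathbf A\mathbf z\|_2$ over all such $i$ and $\mathbf z$ is $\sigma_k(\mathbf A)$. $\square$

*Proof of Theorems 1 and 2 (direct parts):* Assume (3) and (4). Let $\beta_0=\beta_0(k)$ be bounded below by a positive constant, with $\ln\beta_0=o(L)$. We first construct dictionaries with
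$$\sigma_k(\mathbf A)\ge\frac1{1+\beta_0},\qquad m\le(2+o(1))\frac{kL}{\ln(L\beta_0^2)} . \tag{11}$$

Put $\Lambda=\ln(L\beta_0^2)$ and $m_1=kL/\Lambda$. Then $\Lambda\to\infty$ and $m_1/k\to\infty$. Fix $0<\delta<1$. Take $M=\lceil(2+\delta)m_1\rceil$ and, by Bertrand's postulate, a prime $q\in[\sqrt{\delta m_1},\,2\sqrt{\delta m_1}]$.

For large $k$ we have $n\le k^D\le q^{2D}$, so Lemma 2 gives $\mathbf B$ with coherence at most $\mu=2D/q$. The conditions on $M$ in Theorem 5 also hold. Moreover,
$$\mu^2k\le\frac{4D^2\Lambda}{\delta L},\qquad\frac{k+1}{M-k-1}\ln\frac{en}{k+1}=\frac{1+o(1)}{2+\delta}\,\Lambda .$$
Since $\beta_0^2=e^\Lambda/L$, formula (7) yields
$$\frac{\beta^2}{\beta_0^2}\le\frac{64e^2D^2}{\delta}\,\Lambda\exp\Big(-\frac{\delta-o(1)}{2+\delta}\,\Lambda\Big)\longrightarrow0 .$$
Hence $\beta\le\beta_0$ for large $k$. The number of rows is $q^2+M\le(2+5\delta)m_1+1$. As $\delta$ is arbitrary, (11) follows.

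For Theorem 1, take $\beta_0$ to be a small constant. Then $\eta$ is as small as we wish, and Lemma 1(a) applies because $\epsilon\sqrt2<1$. Also $\ln(L\beta_0^2)\sim\ln L$.

For Theorem 2, take $\beta_0=1/(10\epsilon)\ge1$. Then
$$\sigma_k\ge5\epsilon>\frac2{\alpha-1}+2\epsilon,$$
so Lemma 1(b) applies. Also $\ln(L\beta_0^2)\sim\ln(L/\epsilon^2)$. $\square$

*Proof of Theorem 3 and Corollary 1 (direct parts):* Put $\nu=1/2-1/p>0$ and fix $0<\delta<1$. Choose a prime $q\in[\sqrt{\delta m_0},\,2\sqrt{\delta m_0}]$, and take $\mathbf B$ as above with $\mu=2D/q$. Take $\mathbf C$ from Lemma 3 with $K=2k$ and $M=\lceil(2/\nu+\delta)m_0\rceil$. Define
$$\zeta=2k\mu^2,\qquad t=\lceil1/\zeta\rceil,\qquad\beta=3\zeta^\nu/\lambda .$$
We have $\zeta=L^{-1+o(1)}$ and $1/\lambda=L^{\nu'+o(1)}$, where $\nu'=2/(2/\nu+\delta)<\nu$. Hence $\beta\to0$. Since $L\le D\ln k$, we also have $t\mu\to0$.

Let $\mathbf z$ be $2k$-sparse, and let $\mathcal T$ index its $t$ largest entries in magnitude. Write
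$$\mathbf z_{\mathcal T}=\mathbf B_{\mathcal T}^T\mathbf B\mathbf z-\mathbf h,\qquad\|\mathbf h\|_\infty\le\mu\|\mathbf z\|_1\le\sqrt\zeta\,\|\mathbf z\|_2 .$$
Gershgorin's theorem and $p\ge2$ give
$$\|\mathbf B_{\mathcal T}^T\mathbf B\mathbf z\|_p\le\sqrt{1+t\mu}\,\|\mathbf B\mathbf z\|_2 .$$
For large $k$ we have $t\le2/\zeta$, so $\|\mathbf h\|_p\le2\zeta^\nu\|\mathbf z\|_2$. The entries outside $\mathcal T$ have magnitude at most $t^{-1/2}\|\mathbf z\|_2$, so
$$\|\mathbf z_{\mathcal T^c}\|_p\le\|\mathbf z_{\mathcal T^c}\|_\infty^{1-2/p}\|\mathbf z\|_2^{2/p}\le\zeta^\nu\|\mathbf z\|_2 .$$
Define $\mathbf A$ by (8) with the present $\beta$. Adding the three bounds and using (10), we obtain
$$\|\mathbf z\|_p\le\sqrt{1+t\mu}\,\|\mathbf B\mathbf z\|_2+\beta\|\mathbf C\mathbf z\|_2\le(1+o(1))\|\mathbf A\mathbf z\|_2, \tag{12}$$
uniformly over $2k$-sparse $\mathbf z$. The number of rows is at most $(2/\nu+5\delta)m_0+1$, and $\delta$ is arbitrary.

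Let $\hat{\mathbf x}$ minimize $\|\mathbf y-\mathbf A\mathbf z\|_2$ over $k$-sparse $\mathbf z$. Then $\|\mathbf A(\hat{\mathbf x}-\mathbf x)\|_2\le2\|\mathbf w\|_2$, and (12) gives (5) for large $k$.

For Corollary 1, take $p=\infty$. Two vectors of the class with different supports are at $\ell_\infty$ distance at least 1. By (12), their images are more than $2\epsilon$ apart for large $k$, so $\mathbf y$ determines the support. $\square$

#### 2) Proofs of the converse parts

We prove Theorem 4 by decoding (9) with a small amplitude $\tau$. The separation $\Delta$ gives a Lipschitz statistic for comparing two candidate atoms. Gaussian noise makes such a statistic fluctuate by only about $1/\Delta$. However, it may also create a bias of order $\sqrt m/\Delta$, and this bias depends on the other, unknown atoms. We add a sparsity penalty that makes the dependence weak, so that the bias can be subtracted.

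Let $k$, $s$, $N$ and $\Delta$ be as in Theorem 4. Fix disjoint index sets $\mathcal B_1,\dots,\mathcal B_s$ of size $N\ge2$, and put
$$\gamma=\frac{4\sqrt m}{(k-2s)\,\Delta}. \tag{13}$$
Fix a block $\mathcal B_b$ and two indices $i<j$ in it, and let $\mathbf d=\mathbf a_i-\mathbf a_j$. By the definition of $\Delta$,
$$\|t\mathbf d+\mathbf A\mathbf u\|_2\ge\Delta|t| \tag{14}$$
for every $t\in\mathbb R$ and every $(k-1)$-sparse $\mathbf u$ vanishing on $\mathcal B_b$.

Let $\mathcal U$ be the set of $(k-s)$-sparse vectors vanishing on $\mathcal B_b$. For $\mathbf v\in\mathbb R^m$, define
$$F_{ij}(\mathbf v)=\inf_{t\in\mathbb R,\ \mathbf u\in\mathcal U}\Big\{t+\frac1\Delta\|\mathbf v-t\mathbf d-\mathbf A\mathbf u\|_2+\gamma\|\mathbf u\|_0\Big\}. \tag{15}$$

**Lemma 5.** *The function $F_{ij}$ has the following properties.*

*(a) It is finite and $(1/\Delta)$-Lipschitz.*

*(b) $F_{ij}(\mathbf v+t\mathbf d)=F_{ij}(\mathbf v)+t$ for all $\mathbf v$ and $t$.*

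*(c) Let $\mathbf x,\mathbf x'$ be $(s-1)$-sparse vectors that vanish on $\mathcal B_b$ and differ in at most two entries. If $\|\mathbf w\|_2\le2\sqrt m$, then*
$$|F_{ij}(\mathbf A\mathbf x+\mathbf w)-F_{ij}(\mathbf A\mathbf x'+\mathbf w)|\le2\gamma .$$

*Proof:* By (14), the objective in (15) is at least $-\|\mathbf v\|_2/\Delta$. Thus $F_{ij}$ is a finite infimum of $(1/\Delta)$-Lipschitz functions, which proves (a). A shift of the variable $t$ proves (b).

For (c), take $\mathbf v=\mathbf A\mathbf x+\mathbf w$. If $\mathbf u\in\mathcal U$, then $\mathbf u-\mathbf x$ is $(k-1)$-sparse and vanishes on $\mathcal B_b$. By (14), the objective at $(t,\mathbf u)$ is at least
$$t+|t|-\frac{\|\mathbf w\|_2}\Delta+\gamma\|\mathbf u\|_0\ \ge\ \gamma\|\mathbf u\|_0-\frac{2\sqrt m}\Delta .$$
By (13), the objective at $(0,\mathbf x)$ is at most
$$\gamma(s-1)+\frac{2\sqrt m}\Delta=\gamma(k-s-1)-\frac{2\sqrt m}\Delta .$$
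Hence no pair with $\|\mathbf u\|_0\ge k-s-1$ does better than $(0,\mathbf x)$. Since $s-1\le k-s-2$, the infimum can be restricted to $\|\mathbf u\|_0\le k-s-2$.

For such $\mathbf u$, the vector $\mathbf u'=\mathbf u+\mathbf x'-\mathbf x$ lies in $\mathcal U$ and has $\|\mathbf u'\|_0\le\|\mathbf u\|_0+2$. Replacing $(\mathbf x,\mathbf u)$ by $(\mathbf x',\mathbf u')$ leaves the Euclidean term of (15) unchanged. Therefore
$$F_{ij}(\mathbf A\mathbf x'+\mathbf w)\le F_{ij}(\mathbf A\mathbf x+\mathbf w)+2\gamma .$$
Exchanging $\mathbf x$ and $\mathbf x'$ completes the proof. $\square$

The bound in (c) does not depend on the amplitudes of $\mathbf x$ and $\mathbf x'$. This is what allows us to choose $\tau$ afterwards.

*Proof of Theorem 4:* First, $m\ge k$. Otherwise at most $k-1$ atoms would span all the others, two further atoms would remain, and $\Delta$ would vanish.

Consider the model (9), with $\tau$ to be fixed below. Let $\Pi$ be the Euclidean projection onto the ball of radius $2\sqrt m$ centred at the origin. It is 1-Lipschitz, and
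$$\Pr(\Pi\mathbf g\ne\mathbf g)\le e^{-m/2}\le e^{-k/2}.$$
For $i<j$ in $\mathcal B_b$, put
$$Z_{ij}=F_{ij}\Big(\tau\sum_{c\ne b}\mathbf a_{J_c}+\Pi\mathbf g\Big).$$
This variable is independent of $J_b$.

We use two standard concentration bounds [25], valid for all real $\theta$:

- If $f$ is a $C$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{\theta^2C^2/2}$.
- If $f$ is a function of independent variables, and changing the $l$th variable changes $f$ by at most $c_l$, then $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{\theta^2\sum_lc_l^2/8}$.

Conditionally on $J=(J_1,\dots,J_s)$, the first bound applies to $Z_{ij}$ with $C=1/\Delta$, by Lemma 5(a). The second applies to $\mathbb E[Z_{ij}\mid J]$ with $c_l=2\gamma$, by Lemma 5(c). Together they give
$$\mathbb Ee^{\theta(Z_{ij}-\mathbb EZ_{ij})}\le e^{\theta^2V/2},\qquad V=\Delta^{-2}+s\gamma^2. \tag{16}$$
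As $V$ does not depend on $\tau$, we may set $\tau^2=16V\ln N$. By (16), each of the events
$$Z_{ij}-\mathbb EZ_{ij}\ge\tau/2,\qquad Z_{ij}-\mathbb EZ_{ij}\le-\tau/2 \tag{17}$$
has probability at most $e^{-\tau^2/(8V)}=N^{-2}$.

We now decode each block by pairwise comparisons. For $i<j$ in $\mathcal B_b$, compute
$$T_{ij}=F_{ij}(\mathbf y-\tau\mathbf a_j)-\mathbb EZ_{ij}.$$
Declare $i$ the winner if $T_{ij}>\tau/2$, and $j$ otherwise. At most one index wins all its comparisons. Let $\hat J_b$ be that index if it exists, and the first index of the block otherwise.

When $\Pi\mathbf g=\mathbf g$, Lemma 5(b) gives
$$T_{ij}=\begin{cases}Z_{ij}-\mathbb EZ_{ij}+\tau&\text{if }J_b=i,\\ Z_{ij}-\mathbb EZ_{ij}&\text{if }J_b=j.\end{cases}$$
The true index can then lose a comparison only through the corresponding event in (17). Conditioning on $J_b$ and summing over its $N-1$ comparisons, we get
$$\Pr(\hat J_b\ne J_b)\le e^{-k/2}+1/N .$$
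Since $\ln2+(\ln N)/N<2$, Lemma 4 yields
$$m\ln\Big(1+\frac{s\tau^2}m\Big)\ge2s\big[(1-e^{-k/2})\ln N-2\big].$$
Finally, (13) and $s<k/2\le m/2$ give
$$\frac{s\tau^2}m=\frac{16\ln N}{\Delta^2}\Big(\frac sm+\frac{16s^2}{(k-2s)^2}\Big)\le\frac{72\,k^2\ln N}{(k-2s)^2\Delta^2}.$$
This proves (6). $\square$

We record the asymptotic form of Theorem 4. Under (3), for any $\Delta_0=\Delta_0(k)\in(0,1]$,
$$\Delta_{k-1}(\mathbf A)\ge\Delta_0\quad\Longrightarrow\quad m\ge(1-o(1))\frac{kL}{\ln(L/\Delta_0^2)}. \tag{18}$$
To see this, fix $0<\delta<1$ and take $s=\lfloor(1-\delta)k/2\rfloor$. Then $\ln N=L+O_\delta(1)$. The logarithm on the left of (6) is at most $\ln(L/\Delta_0^2)+O_\delta(1)$, and the right-hand side is $(1-\delta-o(1))kL$. Letting $\delta\to0$ gives (18).

**Lemma 6.** *Let $k<n$ and $\alpha\ge1$. If some decoder recovers $\mathcal X_k(\alpha)$ at noise level $\epsilon$, then $\Delta_{k-1}(\mathbf A)>2\epsilon$.*

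*Proof:* Suppose that $\|\mathbf a_i-\mathbf a_j-\mathbf A\mathbf u\|_2\le2\epsilon$, where $i\ne j$ and $\mathbf u$ is supported in a set $\mathcal Q$ of at most $k-1$ other indices. Enlarge $\mathcal Q$ to exactly $k-1$ such indices. Let $\mathbf v$ be supported on $\mathcal Q$, with entries $R,R^2,\dots,R^{k-1}$.

For large $R$, both $\mathbf x=\mathbf v+\mathbf e_i$ and $\mathbf x'=\mathbf v+\mathbf u+\mathbf e_j$ belong to $\mathcal X_k(\alpha)$. Their supports differ, yet $\mathbf y=\mathbf A(\mathbf x+\mathbf x')/2$ is an admissible observation of each. No decoder can be right on both. $\square$

*Proof of Theorems 1 and 2 (converse parts):* Apply Lemma 6, and then (18) with $\Delta_0=\epsilon$. For fixed $\epsilon$, we have $\ln(L/\epsilon^2)\sim\ln L$. $\square$

*Proof of Theorem 3 (converse part):* Write a $2k$-sparse vector as $\mathbf z=\mathbf x-\mathbf x'$, with $\mathbf x$ and $\mathbf x'$ both $k$-sparse. Taking $\mathbf w=\mathbf 0$ in (5) gives $\hat{\mathbf x}(\mathbf A\mathbf x)=\mathbf x$. Applying (5) to $\mathbf A\mathbf x=\mathbf A\mathbf x'+\mathbf A\mathbf z$ then gives
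$$\|\mathbf z\|_\infty\le\|\mathbf z\|_p\le\kappa\|\mathbf A\mathbf z\|_2. \tag{19}$$
Hence $\Delta_{2k-2}(\mathbf A)\ge1/\kappa$. The result follows from (18) with $2k-1$ in place of $k$. $\square$

For comparison, here is the classical bound for $p=2$, where (19) still holds. Take $s=k$, $N=\lfloor n/k\rfloor$ and $\tau^2=4\kappa^2m/k$ in (9), and decode to the nearest noiseless observation. By (19), the number $W$ of wrong blocks satisfies $2\tau^2W\le4\kappa^2\|\mathbf g\|_2^2$. Thus $\mathbb EW\le k/2$, and Lemma 4 gives $m\ge(1-o(1))\,kL/\ln(1+4\kappa^2)$.

*Proof of Corollary 1 (converse part):* Let $\mathbf z\ne\mathbf 0$ be $k$-sparse. Multiply it by a scalar so that $z_i=\|\mathbf z\|_\infty=1$ for some $i$. Set $x_i=1$ and $x_i'=0$. On the rest of the support of $\mathbf z$, set
$$x_l=1+\max(z_l,0),\qquad x_l'=1+\max(-z_l,0).$$
Set all other entries to zero. Then $\mathbf x-\mathbf x'=\mathbf z$, the supports differ, and all nonzero entries lie in $[1,2]$.

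Recovery therefore forces $\|\mathbf A\mathbf z\|_2>2\epsilon\|\mathbf z\|_\infty$, so $\Delta_{k-2}(\mathbf A)>2\epsilon$. Apply (18) with $k-1$ in place of $k$. $\square$

*Proof of Proposition 1:* (a) Whether $\mathbf x$ is the unique $\ell_1$ minimizer depends only on its signed support. Every signed support of size $k$ occurs in $\mathcal X_k(\alpha)$. Hence the null space property of order $k$ holds, and Basis Pursuit recovers every $k$-sparse vector [26, Ch. 4]. Recovery of all $2s$-sparse vectors by Basis Pursuit requires $m\ge s\ln(n/(4s))/\ln9$ ([11]; [26, Th. 10.11]). Take $s=\lfloor k/2\rfloor$.

(b) From the atoms other than $\mathbf a_1$ and $\mathbf a_2$, form $k-1$ disjoint groups of size $N=\lfloor(n-2)/(k-1)\rfloor$. Start from $\mathbf v_0=\mathbf a_1-\mathbf a_2$. At step $t$, let $\mathbf a$ be the atom of group $t$ that maximizes $|\langle\mathbf a,\mathbf v_{t-1}\rangle|$, and put $\mathbf v_t=\mathbf v_{t-1}-\langle\mathbf a,\mathbf v_{t-1}\rangle\mathbf a$. By independence and rotation invariance,
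$$\mathbb E\,\Delta_{k-1}^2\le\mathbb E\|\mathbf v_{k-1}\|_2^2=2(1-\xi)^{k-1},$$
where $\xi$ is the expected largest squared first coordinate of $N$ independent uniform unit vectors.

Represent these vectors as normalized standard Gaussian vectors, and consider the one with the largest squared first coordinate $X$ before normalization. Then $\xi\ge\mathbb E[X/(X+Y)]$, where $Y\sim\chi^2_{m-1}$ is independent of $X$. Jensen's inequality gives $\xi\ge\mathbb E[X/(X+m)]$. Since $\Pr(X\ge\ln N)\to1$, we eventually have
$$\xi\ge\frac{\ln N}{2(\ln N+m)} .$$
If $m=o(kL)$, then $(k-1)\xi\to\infty$, so $\Delta_{k-1}\to0$ in probability. Lemma 6 completes the proof. $\square$

## IV. Conclusions

For polynomially many atoms, with $k$ and $n/k$ tending to infinity, we showed that uniform support recovery at a fixed admissible noise level takes order $k\ln(n/k)/\ln\ln(n/k)$ measurements. Under any fixed geometric decay, OMP and OLS come within a factor $2+o(1)$ of the best decoder in exactly $k$ steps (Theorem 1). OLS keeps this property for vanishing noise with $\ln(1/\epsilon)=o(\ln(n/k))$, if the decay ratio is at least $1+1/\epsilon$ (Theorem 2). The same order governs stable estimation of arbitrary sparse vectors in $\ell_p$ norm for $p>2$, when the running time is unrestricted (Theorem 3).

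Several questions remain open. The factor 2 in Theorem 1 resembles the gap between sphere-packing and random-coding bounds, and we do not know the exact constant. Our converses allow arbitrarily many atoms, but our constructions use (4) to obtain coherence of order $m^{-1/2}$. The Gaussian block is not explicit. Finally, we know no efficient decoder that reaches the optimal order without decay.
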